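# Locality of the Posterior for Planted Matchings in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the geometric planted matching problem, one observes $n$ random points in $[0,1]^d$ and a shuffled noisy copy of them. When the noise is comparable to the spacing $n^{-1/d}$, the matching cannot be recovered exactly, and the object of interest is its posterior. Fan et al. (2026) asked whether the posterior marginals can be computed locally and whether their statistics converge as $n\to\infty$. They treated $d=1$ and left $d\ge2$ open. We answer both questions affirmatively in every dimension and at every point density, for exact and for partial matchings. The algorithm reads a window of bounded rescaled size, with no global preprocessing and no side information. For exact matchings, its squared error with windows of side $L$, averaged over densities, is $O(1/L)$ with a constant that depends only on the noise law. The proof uses no mixing estimate. It resembles an argument of Nitanda (2024) for mean-field neural networks, in which an approximation error is written exactly through divergences and then controlled by a second moment of independent particles.

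## 1 Introduction

This paper studies the following distribution on permutations $\sigma$ of $\{1,\dots,n\}$:
$$
P(\sigma)\ \propto\ \prod_{i=1}^n q\big(n^{1/d}(Y_{\sigma(i)}-X_i)\big).\tag{1}
$$
Here $X_1,\dots,X_n\in[0,1]^d$ are random points, $Y_1,\dots,Y_n$ are noisy copies listed in an unknown order, and $q$ is the noise density. The distribution (1) is the posterior of the unknown correspondence. It arises, for example, in particle tracking (Chertkov et al., 2010). Much of the theory of planted matchings concerns recovery, either with independent edge weights (Moharrami et al., 2021) or with geometric ones (Kunisky and Niles-Weed, 2022). At the scaling in (1), a point typically has several plausible partners, so one wants the marginals $P_{ij}=P(\sigma(i)=j)$.

Each $P_{ij}$ is a ratio of permanents involving all the data. Fan et al. (2026) raised two questions about these marginals.

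1. Can $(P_{ij})_j$ be approximated from the points near $X_i$ alone?
2. Do averages of functions of the marginals converge as $n\to\infty$?

Their results are for $d=1$. For *partial* matchings, where some points are missing, they answer both questions through decay of correlations. For *exact* matchings, their algorithm first sorts all the points, and their limit is described through a conserved flow. They leave the extension to $d\ge2$ open.

Exact matchings in $d\ge2$ pose a new difficulty. A change of one edge can propagate along an arbitrarily long alternating path, and the boundary of a large window is crossed by many edges. Even on periodic planar graphs, perfect matchings can have a continuum of Gibbs measures and slowly decaying correlations (Kenyon et al., 2006). The general locality theorem of El Alaoui and Montanari (2021) for amenable graphs requires that a small fraction of the hidden variables be revealed. It therefore does not apply to (1).

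### 1.1 Contributions

We resolve both questions for all $d$.

- We prove that, given the points, the true matching arbitrarily far away carries no information about the matching near the origin (Theorem 1). This holds at every density.
- We bound the squared error of a window of side $L$, averaged over densities in $[0,\bar\rho]$, by $O(1/L)$ (Theorem 2). The constant is explicit and does not depend on $\bar\rho$.
- We deduce a local algorithm for (1) (Corollary 1) and the convergence of marginal statistics (Corollary 2). Both extend to partial matchings (Theorem 3). Even for $d=1$, the algorithm removes the global sort.

Our argument resembles the method of Nitanda (2024), who bounded a particle approximation error without any log-Sobolev constant. That proof writes an objective gap exactly in terms of divergences, uses that the linear part of a Bregman divergence averages to zero, and finishes with a variance under independent particles.

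We compare two posteriors, one of which knows the distant matching. Conditioning on an edge is the same as deleting its two endpoints. Hence the gap between the posteriors can be built up by inserting independent pairs, each of which contributes one Bregman divergence. A second moment bound shows that $O(L^{d/2})$ pairs can be inserted into a cube of side $L$ without changing this contribution. If the contribution were positive, the distant matching would carry much more than $L^{d/2}$ nats about the cube. We show that it cannot.

Several ideas are borrowed. Integrating over the density is a form of the area theorem (Méasson et al., 2008). The comparison of $L^{d/2}$ with $L^{d-1}$ for $d\le2$ follows Aizenman and Wehr (1990). For $d\ge3$, our reconnection of infinite paths is inspired by the chain swapping of Chandgotia et al. (2023). The partial case uses disagreement paths as in van den Berg (1999).

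### 1.2 Notations

Points of the first cloud are *rows*, and points of the second are *columns*. A matching is a set of disjoint row–column pairs, called edges. We write $\sigma(x)$ for the partner of a row $x$, with $\sigma(x)=\partial$ if it has none, and $\sigma|_R$ for the edges at a set $R$ of rows. For a law $m$ on matchings and a finite matching $\alpha$, let $m[\alpha]=m(\alpha\subset\sigma)$. We set $B_L=[-L/2,L/2]^d$ and write $|B|$ for volume. Throughout, $Z$ has density $q$, and $\mathrm{Ent}(p)=\sum_yp(y)\log p(y)$.

## 2 Preliminaries

This section defines the model, the local algorithm, and the infinite system in which we analyze it.

### 2.1 Problem setting

Let $\lambda$ be a continuous positive probability density on $[0,1]^d$. Draw $n$ independent pairs in $[0,1]^d\times[0,1]^d$ with density proportional to
$$
\sqrt{\lambda(x)\lambda(y)}\;q\big(n^{1/d}(y-x)\big).
$$
Record them as $(X_i,Y_{\pi^*(i)})$, where $\pi^*$ is a hidden uniform permutation. The posterior of $\pi^*$ is (1).

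**Assumption 1.** There are $C,\gamma_1,\gamma_2>0$ such that $C^{-1}e^{-|z|^{\gamma_2}}\le q(z)\le Ce^{-|z|^{\gamma_1}}$ for all $z\in\mathbb R^d$.

Nondegenerate Gaussian and Laplace densities of any scale satisfy this assumption. We need neither symmetry nor log-concavity.

**Definition 1 (Window posterior).** Let $B$ be a cube, let $\rho>0$, and let $\omega_B$ be a finite set of rows and columns in $B$. For each matching $\sigma$ of $\omega_B$, not necessarily perfect, define
$$
\mu_B(\sigma)\ \propto\prod_{(x,y)\in\sigma}\rho\,q(y-x)\prod_{v\text{ unmatched}}a_B(v),\tag{2}
$$
where $a_B(x)=\rho\int_{B^c}q(y-x)\,dy$ for a row and $a_B(y)=\rho\int_{B^c}q(y-x)\,dx$ for a column.

The *local algorithm* treats each $i$ separately. It applies the map $v\mapsto n^{1/d}(v-X_i)$ to the data, keeps the points that land in $B_L$, and forms (2) with $\rho=\lambda(X_i)$. Its output $\hat P^L_{ij}$ is the probability under (2) that $X_i$ is matched to $Y_j$. The expected number of points it reads is $O(L^d)$, whatever $n$ is.

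### 2.2 The Poisson model and its two posteriors

Let $\pi$ be a Poisson process of pairs in $\mathbb R^d\times\mathbb R^d$ with intensity $\rho\,q(y-x)\,dx\,dy$. We observe its sets of rows and columns, $\omega=(\mathcal X,\mathcal Y)$, and regard $\pi$ as a hidden perfect matching of $\omega$. Let $\mathbb P$ be its law. The Palm law $\mathbb P^x$ is obtained by adding an independent pair $(x,x+Z)$.

For a cube $B$, let $\pi_B$ be the set of edges with both endpoints in $B$. Let $S_B$ be the set of points of $B$ whose partners lie outside. Define
$$
\mathcal F_B=\sigma(\omega\cap B),\qquad \mathcal G_B=\sigma(\omega,\ \pi\setminus\pi_B).
$$
As $B$ grows, $\mathcal F_B$ increases to $\sigma(\omega)$, and $\mathcal G_B$ decreases to a $\sigma$-field $\mathcal G_\infty\supset\sigma(\omega)$. Write $\mu_B(S_B)$ for the $\mu_B$-probability that the unmatched set equals $S_B$, and $\nu_B$ for $\mu_B$ conditioned on that event.

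**Lemma 1.** *Under $\mathbb P$, and under $\mathbb P^x$ for $x\in B$, the law of $\pi_B$ given $\mathcal F_B$ is $\mu_B$, and its law given $\mathcal G_B$ is $\nu_B$.*

*Proof.* The edges $\pi_B$, the rows of $S_B$ and the columns of $S_B$ are independent Poisson processes with intensities $\rho q(y-x)$, $a_B(x)$ and $a_B(y)$. Their joint density is proportional to the product in (2). Fixing a row at $x$ changes only the constant. The second claim follows because $\pi_B$ is independent of $\pi\setminus\pi_B$. ∎

Let $\mu$ be the law of $\pi$ given $\omega$, and let $\nu$ be its law given $\mathcal G_\infty$. By forward and backward martingale convergence, almost surely
$$
\mu_B[\alpha]\to\mu[\alpha],\qquad \nu_B[\alpha]\to\nu[\alpha]\qquad\text{for every finite }\alpha,\tag{3}
$$
along any fixed sequence of cubes increasing to $\mathbb R^d$.

We write $p_x^B,w_x^B,p_x,w_x$ for the laws of $\sigma(x)$ under $\mu_B,\nu_B,\mu,\nu$, respectively. Under $\mathbb P^x$, the limits (3) do not depend on where the cubes are centered. We may therefore define $p_x$ and $w_x$ using cubes centered at $x$, which makes them translation covariant.

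Two properties are immediate for $\mu_B$ and $\nu_B$ and pass to the limit.

*Deletion.* Let $e\in\pi$, and let $\alpha$ avoid the endpoints of $e$. With superscripts indicating the underlying configuration,
$$
\mu^\pi[\alpha\cup e]=\mu^\pi[e]\,\mu^{\pi\setminus e}[\alpha],\qquad 
\nu^\pi[\alpha\cup e]=\nu^\pi[e]\,\nu^{\pi\setminus e}[\alpha].\tag{4}
$$
All the limits exist because, by the Mecke formula, almost sure statements survive the deletion of finitely many pairs.

*Replacement.* Call $W(\alpha)=\prod_{(x,y)\in\alpha}q(y-x)$ the weight of $\alpha$. The ratio $\nu[\alpha]/W(\alpha)$ depends only on the points that $\alpha$ covers. The events $\{\alpha\subset\sigma\}$ determine $\nu$. So if $\alpha$ and $\alpha'$ cover the same points, replacing $\alpha$ by $\alpha'$ multiplies the $\nu$-measure of any subset of $\{\alpha\subset\sigma\}$ by $W(\alpha')/W(\alpha)$.

## 3 Main results

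We first compare the two posteriors in the Poisson model, and then return to finite samples.

### 3.1 Window approximation error without mixing constants

Any posterior based on all the points uses more information than $\mathcal F_B$ and less than $\mathcal G_B$. Its distance from the window posterior is therefore controlled by
$$
\varepsilon_L(\rho)=\mathbb E^0\sum_{y\in\mathcal Y\cap B_L}\big|w_0^{B_L}(y)-p_0^{B_L}(y)\big|.
$$

**Theorem 1.** *Under Assumption 1, for every $d\ge1$ and every $\rho>0$, we have $\nu=\mu$ almost surely, and $\varepsilon_L(\rho)\to0$ as $L\to\infty$.*

On average over the density we also obtain a rate. Let $C_q=8d\int_0^\infty\sqrt{\mathbb P(|Z|>t)}\,dt$.

**Theorem 2.** *Under Assumption 1, for all $L,\bar\rho>0$,*
$$
\frac1{\bar\rho}\int_0^{\bar\rho}\varepsilon_L(\rho)^2\,d\rho\ \le\ \frac{36\,C_q}{L}.
$$

The bound does not deteriorate as the number of plausible partners grows. By itself, however, it would allow locality to fail at exceptional densities, such as points of a first-order phase transition. Theorem 1 shows that there are none.

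### 3.2 Application: inference from a finite sample

#### 3.2.1 Local computation of the marginals

**Corollary 1.** *Under Assumption 1, for every $d\ge1$,*
$$
\limsup_{n\to\infty}\ \frac1n\,\mathbb E\sum_{i,j}|P_{ij}-\hat P^L_{ij}|\ \le\ \int\varepsilon_L(\lambda(u))\,\lambda(u)\,du+\mathbb P(Z\notin B_L),
$$
*and the right-hand side tends to $0$ as $L\to\infty$.*

*Proof.* By symmetry it suffices to consider $i=1$. Rescale around $X_1$ and put $B=B_L$. Conditioning (1) on the edges not contained in $B$ gives exactly $\nu_B$. Hence $P_{1j}=\mathbb E[w_0^B(Y_j)\mid\text{data}]$ for columns $Y_j\in B$. By Jensen's inequality,
$$
\mathbb E\sum_j|P_{1j}-\hat P^L_{1j}|\le\mathbb E\sum_{Y_j\in B}|w_0^B(Y_j)-p_0^B(Y_j)|+\mathbb P(Y_{\pi^*(1)}\notin B).
$$
Given $X_1$, the right-hand side is the mean of a bounded function of the pairs that touch $B$. Lemma 4 gives its limit. Theorem 1 and dominated convergence give the last claim. ∎

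For $d=1$, this is consistent with the role of the flow in Fan et al. (2026). The net number of edges crossing a location is a stationary process with known mean, and its increments are observed. A long window can therefore estimate it, and (2) does so implicitly.

#### 3.2.2 Limit of marginal statistics

Put $m_i=\sum_jP_{ij}\,\delta_{n^{1/d}(Y_j-X_i)}$ and $z_i=n^{1/d}(Y_{\pi^*(i)}-X_i)$. Let $F(m,z)$ be a bounded measurable function of a subprobability measure $m$ and a point $z$. Suppose that it is uniformly Lipschitz in $m$ for total variation. For example, $F=m(\{z\})$ gives the overlap of a posterior sample with the truth, and $F=\max_ym(\{y\})$ gives the Bayes-optimal accuracy per row.

**Corollary 2.** *Under Assumption 1, for every $d\ge1$, in probability,*
$$
\frac1n\sum_{i=1}^nF(m_i,z_i)\ \longrightarrow\ \int\mathbb E^0_{\rho=\lambda(u)}\big[F(p_0,\pi(0))\big]\,\lambda(u)\,du .
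$$

*Proof.* First replace $P$ by $\hat P^L$, and $p_0$ by the restriction of $p_0^{B_L}$ to columns. By Lemma 4, the mean of the left-hand side then converges to the right-hand side, and its variance tends to zero. The two replacement errors vanish as $L\to\infty$, by Corollary 1 and by (3) with Scheffé's lemma. ∎

#### 3.2.3 Partial matchings

Now draw a Poisson($n$) number of pairs, and observe each point independently with probability $\vartheta\in(0,1)$. The local limit at $u$ consists of pairs with intensity $\rho=\vartheta^2\lambda(u)$, together with independent Poisson processes of lone rows and lone columns, each of intensity $s=\vartheta(1-\vartheta)\lambda(u)$. The window posterior is (2) with $a_B+s$ in place of $a_B$.

**Theorem 3.** *Under Assumption 1, Theorem 1 holds in this Poisson model for all $d\ge1$ and $\rho,s>0$. Corollaries 1 and 2 hold for partial matchings, with averages taken over the observed rows.*

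## 4 Proof outline and key results

This section reduces Theorem 1 to four propositions, which are proved in Appendix A.

The Bregman divergence of $\mathrm{Ent}$ is the Kullback–Leibler divergence. Since $\mathbb E^0[w_0\mid\omega]=p_0$, its linear term averages to zero, and the per-row gap between the two posteriors is
$$
\Delta:=\mathbb E^0\,\mathrm{KL}(w_0\|p_0)=\mathbb E^0\,\mathrm{Ent}(w_0)-\mathbb E^0\,\mathrm{Ent}(p_0).
$$
Our goal is to show that $\Delta=0$. For $B=B_L$, define the finite-volume analogue and the total gap by
$$
\Delta_L(\rho)=\frac1{\rho|B|}\,\mathbb E\sum_{x\in\mathcal X\cap B}\mathrm{KL}(w_x^B\|p_x^B),\qquad 
\Gamma_L(\rho)=\mathbb E\,\mathrm{KL}(\nu_B\|\mu_B)=\mathbb E\log\frac1{\mu_B(S_B)}.
$$
The law $\mu_B$ minimizes the entropy-regularized energy associated with (2), and $\Gamma_L$ is the expected objective gap of $\nu_B$. The first proposition relates this gap to the Bregman divergences. It implies Theorem 2.

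**Proposition 1.** *We have $\Gamma_L(\rho)\le C_q\,\rho L^{d-1}$ and*
$$
\Gamma_L'(\rho)=L^d\Delta_L(\rho)+\frac1\rho\,\mathbb E\sum_{y\in\mathcal Y\cap S_B}\log\frac1{\mu_B(y\text{ unmatched})}\ \ge\ L^d\Delta_L(\rho).
$$

To work at a single density, we insert finitely many pairs instead. Let $R$ consist of $k$ distinct rows of $B_L$, chosen uniformly at random. Define
$$
I_R=\log\frac{\nu[\pi|_R]}{\mu[\pi|_R]}.
$$
This measures the information that the distant matching carries about these rows. We set $I_R=0$ on the negligible event that $B_L$ has fewer than $k$ rows. The next result is a form of propagation of chaos: to first order, the rows contribute as if they were independent.

**Proposition 2.** *If $L,k\to\infty$ with $k=O(L^{d/2})$, then $I_R/k\to\Delta$ in probability.*

It remains to bound $I_R$ from above. For $d\le2$, the surface bound in Proposition 1 is enough. For $d\ge3$, we take a copy $\pi'$ of $\pi$ that is conditionally independent given $\omega$, and we mark its associated objects with primes. The map $\tau=(\pi')^{-1}\circ\pi$ permutes the rows. Its orbits correspond to the components of the multigraph formed by $\pi$ and $\pi'$. Let $\mathcal U$ be the event that $\tau$ has exactly one infinite orbit.

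**Proposition 3.** *If $\Delta>0$, then $\mathbb P(\mathcal U)>0$.*

On $\mathcal U$, the two matchings can be exchanged on all of $R$ by repairing only $O(L)$ edges. This limits the information.

**Proposition 4.** *Let $d\ge3$ and $k=\lfloor L^{5/4}\rfloor$. Then $\mathbb P\big(\mathcal U\cap\{I_R+I_R'>3L^{9/8}\}\big)\to0$.*

*Proof of Theorem 1.* Suppose first that $d\ge3$ and $\Delta>0$. Take $k=\lfloor L^{5/4}\rfloor$. By Proposition 2, $I_R+I'_R\ge k\Delta$ with probability tending to one. This contradicts Propositions 3 and 4, so $\Delta=0$.

Now let $d\le2$, $B=B_{2L}$ and $k=\lfloor KL^{d/2}\rfloor$. With probability tending to one, every row of $B_L$ has its partner in $B$. On that event, Lemma 1 gives
$$
\mu[\pi|_R]\ \ge\ \mu(S_B)\,\nu_B[\pi|_R],
$$
where $\mu(S_B)$ is the probability, given $\omega$, of the realized set $S_B$. Hence
$$
I_R\le\log\frac1{\mu(S_B)}+\log\frac{\nu[\pi|_R]}{\nu_B[\pi|_R]}.
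$$
The first term is nonnegative. Its mean is at most $\Gamma_{2L}$, because conditioning reduces entropy. The ratio in the second term, restricted to this event, has mean at most one given $\mathcal G_B$ and $R$. By Markov's inequality,
$$
I_R\le4C_q\rho(2L)^{d-1}+\log4
$$
with probability at least $1/2-o(1)$. Proposition 2 then gives $\Delta\le8C_q\rho/K$. Since $K$ is arbitrary, $\Delta=0$.

In both cases, $w_x=p_x$ for all rows, almost surely. Repeated use of (4) gives $\nu[\alpha]=\mu[\alpha]$ for every finite $\alpha\subset\pi$. Given $\mathcal G_\infty$, the matching $\pi$ has law $\nu$. Thus, on any finite set of rows, every atom of $\nu$ has the same mass under $\mu$, and so $\nu=\mu$. Finally, (3) and Scheffé's lemma give $\varepsilon_L\to0$. ∎

## Conclusion and Discussion

We showed that the posterior marginals of a geometric planted matching are locally computable, and that their statistics converge, in every dimension and at every density. The proof combines an exact decomposition of an information gap with a second moment bound and two modifications of alternating paths.

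At a fixed density, Theorem 1 gives no rate, and the rate of Theorem 2 holds only on average. Whether a polynomial rate holds at each density is left open. It would also be useful to remove the assumption that $q$ and $\lambda$ are known.

## References

Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130.

Chandgotia, N., Sheffield, S., and Wolfram, C. (2023). Large deviations for the 3D dimer model. arXiv:2304.08468.

Chertkov, M., Kroc, L., Krzakala, F., Vergassola, M., and Zdeborová, L. (2010). Inference in particle tracking experiments by passing messages between images. *PNAS*, 107.

El Alaoui, A. and Montanari, A. (2021). On the computational tractability of statistical estimation on amenable graphs. *Probability Theory and Related Fields*, 181.

Fan, Z., Wee, T. L. H., and Yang, K. Y. (2026). Bayesian inference of planted matchings: Local posterior approximation and infinite-volume limit. arXiv:2603.08542.

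Heveling, M. and Last, G. (2005). Characterization of Palm measures via bijective point-shifts. *Annals of Probability*, 33.

Kenyon, R., Okounkov, A., and Sheffield, S. (2006). Dimers and amoebae. *Annals of Mathematics*, 163.

Kunisky, D. and Niles-Weed, J. (2022). Strong recovery of geometric planted matchings. In *SODA*.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Méasson, C., Montanari, A., and Urbanke, R. (2008). Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding. *IEEE Transactions on Information Theory*, 54.

Moharrami, M., Moore, C., and Xu, J. (2021). The planted matching problem: Phase transitions and exact results. *Annals of Applied Probability*, 31.

Nitanda, A. (2024). Improved particle approximation error for mean field neural networks. In *NeurIPS*.

van den Berg, J. (1999). On the absence of phase transition in the monomer-dimer model. In *Perplexing Problems in Probability*. Birkhäuser.

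# Appendix

## A Omitted Proofs

### A.1 The objective gap

*Proof of Proposition 1.* The quantity $\Gamma_L$ is the conditional entropy of $S_B$ given $\mathcal F_B$. It is at most the cross-entropy against the law that includes each point $v$ independently with probability $a_B(v)/\rho$. By the Mecke formula, the rows and the columns each contribute $\rho\int_Bh(a_B(v)/\rho)\,dv$ to this cross-entropy, where $h$ is the binary entropy. We have $h(t)\le2\sqrt t$ and $a_B(v)/\rho\le\mathbb P(|Z|>\mathrm{dist}(v,B^c))$. Integrating over the distance to each of the $2d$ faces gives $\Gamma_L\le C_q\rho L^{d-1}$.

For the derivative, write $\Gamma_L(\rho)=\mathbb E_\rho G_\rho$, where
$$
G_\rho(\pi)=\log\frac1{\mu_B(S_B)}=\log\frac{\nu_B(\pi_B)}{\mu_B(\pi_B)}.
$$
This is a function of the pairs touching $B$, which have finite total intensity. The weight in (2) depends on $\rho$ only through the factor $\rho^{|\omega_B|-|\sigma|}$. Therefore
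$$
\partial_\rho G_\rho=\rho^{-1}\big(|\pi_B|-\mathbb E_{\mu_B}|\sigma|\big).
$$
This has mean zero by Lemma 1, and its absolute value is at most $|\omega_B|/\rho$. The latter bound shows that $G_\rho$ is integrable at every intensity and justifies differentiating under the expectation. Lemma 2 now yields
$$
\rho\,\Gamma_L'(\rho)=\mathbb E\sum_{e\in\pi\text{ touching }B}\big(G_\rho(\pi)-G_\rho(\pi\setminus e)\big).
$$

If $e=(x,y)$ lies inside $B$, the finite-volume form of (4) shows that the summand is $\log\big(w_x^B(y)/p_x^B(y)\big)$. If $e$ has a single endpoint $v$ in $B$, deleting it leaves $\nu_B$ unchanged and conditions $\mu_B$ on $v$ being unmatched. The summand is then $-\log\mu_B(v\text{ unmatched})$, which for a row equals $\log\big(w_v^B(\partial)/p_v^B(\partial)\big)$. Conditioning on $\mathcal G_B$ turns the row terms into $\sum_x\mathrm{KL}(w_x^B\|p_x^B)$. ∎

*Proof of Theorem 2.* Integrating Proposition 1 gives $\int_0^{\bar\rho}\Delta_L\,d\rho\le C_q\bar\rho/L$.

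Fix $x\in B=B_L$ and let $B'=x+B_{2L}$. Then $B\subset B'$, so $\mathcal F_B\subset\mathcal F_{B'}\subset\mathcal G_{B'}\subset\mathcal G_B$. Under $\mathbb P^x$, on the columns in $B$, both $p_x^{B'}-p_x^B$ and $w_x^{B'}-p_x^B$ are conditional expectations of $w_x^B-p_x^B$. Hence
$$
\varepsilon_{2L}\le2\,\mathbb E^x\|w_x^B-p_x^B\|_1+2\,\mathbb P(x+Z\notin B).
$$
Average over $x\in B$. The average of the last probability is at most $\min\{1,C_q/(4L)\}$. Pinsker's and Jensen's inequalities bound the average of the first term by $2\sqrt{2\Delta_L}$. Thus $\varepsilon_{2L}^2\le16\Delta_L+2C_q/L$. Integrate over $\rho$ and replace $L$ by $L/2$. ∎

### A.2 Inserting independent pairs

*Proof of Proposition 2.* Let
$$
g(\pi,x)=\log\frac{w_x(\pi(x))}{p_x(\pi(x))},
$$
so that $\mathbb E^0g=\Delta$.

*Integrability.* Let $J$ be the rank of $\pi(0)$ among the columns, ordered by distance from $0$. Then $\mathbb E^0J<\infty$, because $\mathbb E|Z|^d<\infty$. For $t\in(0,1)$,
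$$
\mathbb P^0\big(p_0(\pi(0))\le t\big)\le t\cdot t^{-1/2}+\mathbb P^0(J>t^{-1/2})=O(\sqrt t).
$$
The same bound holds for $w_0$. Hence $g\in L^2(\mathbb P^0)$.

*An exact decomposition.* Let $e_t=(x_t,x_t+Z_t)$, $1\le t\le k$, be i.i.d. and independent of $\pi$, with $x_t$ uniform in $B_L$. Put $\pi_t=\pi\cup\{e_1,\dots,e_t\}$. Let $N$ denote the number of rows of a configuration in $B_L$, and set $\bar N=\rho L^d$. By the Mecke formula, the law of $\pi_t$ has density
$$
D_t=N(N-1)\cdots(N-t+1)/\bar N^t
$$
with respect to $\mathbb P$. Likewise, $(\pi_k,\{x_1,\dots,x_k\})$ has density $D_k$ with respect to the law of $(\pi,R)$. For this enlarged configuration, (4) gives
$$
I_{\{x_1,\dots,x_k\}}(\pi_k)=\sum_{t=1}^kg(\pi_t,x_t).\tag{5}
$$

*The second moment.* The factorial moments of the Poisson distribution give
$$
\mathbb ED_t^2=\sum_{j=0}^t\binom tj^2\frac{j!}{\bar N^j}\le e^{k^2/\bar N}=O(1).
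$$
By the Cauchy–Schwarz inequality, every translation covariant $\phi$ therefore satisfies
$$
\mathbb E|\phi(\pi_t,x_t)|\le e^{k^2/(2\bar N)}\,\|\phi\|_{L^2(\mathbb P^0)}.\tag{6}
$$

Given $\delta>0$, choose a bounded covariant $g_r$ with $\|g-g_r\|_{L^2(\mathbb P^0)}\le\delta$ that depends only on the pairs whose rows lie within some distance $r$ of $x$. By (6), replacing $g$ by $g_r$ changes (5) by $O(k\delta)$ in $L^1$.

Next, $g_r(\pi_t,x_t)=g_r(\pi\cup e_t,x_t)$ except with probability $O(kr^d/L^d)=o(1)$. The variables $g_r(\pi\cup e_t,x_t)$ have mean $\mathbb E^0g_r$ and pairwise covariances $O(r^d/L^d)$. Their average thus converges to $\mathbb E^0g_r$. Since $\delta$ is arbitrary, (5) divided by $k$ converges to $\Delta$ in probability.

*Returning to $\mathbb P$.* For fixed $A$, the density $D_k$ is bounded below by a positive constant on $\{N\ge\bar N-A\sqrt{\bar N}\}$ when $L$ is large. This event has probability at least $1-A^{-2}$. Events whose probability vanishes for the enlarged configuration therefore also have vanishing probability for $(\pi,R)$. ∎

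### A.3 A positive gap forces a single infinite orbit

*Proof of Proposition 3.* Let $\mathcal H=\mathcal G_\infty\vee\mathcal G'_\infty$. Given $\mathcal H$, the pair $(\pi,\pi')$ has law $\nu\otimes\nu'$. Define
$$
f_x=w_x-w'_x,\qquad b(x)=f_x(\pi(x))-f_x(\pi'(x)).
$$
The functions $f_x$ are $\mathcal H$-measurable and bounded by $1$.

**Step 1: some infinite orbit has a drift.** We have $\mathbb E[b(x)\mid\mathcal H]=\|w_x-w'_x\|_2^2$. Since $\Delta>0$,
$$
\mathbb E^0b(0)=2\,\mathbb E^0\|w_0-p_0\|_2^2>0.
$$
If the orbit of $x$ is finite, exchange the two matchings on it. By the replacement property, this involution preserves $\nu\otimes\nu'$, and it changes the sign of $b(x)$. Finite orbits therefore contribute zero to $\mathbb E^0b(0)$.

By Lemma 3 and Birkhoff's theorem, the averages $\frac1t\sum_{s=1}^tb(\tau^sx)$ and $\frac1t\sum_{s=1}^tb(\tau^{-s}x)$ converge to a common limit, which we call the *drift* of the orbit. It follows that, with positive probability, some infinite orbit has positive drift.

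We claim that such an orbit is almost surely the only infinite one. Suppose, for a contradiction, that with positive probability there is a second.

**Step 2: sites.** Fix parameters $\eta,r>0$ and integers $M\ge1$ and $T>T_0>2/\eta$. Consider a multigraph $U$ of maximum degree two whose edges join rows to columns. An *arm* of a row $x$ is a path $x,y_0,x_1,y_1,\dots,x_T,y_T$ of distinct vertices. Its partial sums are
$$
A_t=\sum_{s=1}^t\big(f_{x_s}(y_s)-f_{x_s}(y_{s-1})\big).
$$
The arm is *steep* if $A_t\ge3\eta t$ for all $T_0\le t\le T$. It is *level* if $A_t\ge-\eta t$ for all such $t$.

An ordered pair of rows $(x,x')$ is a *site* if the following hold.

- Both rows have degree two, their four edges have length at most $r$, and $|x-x'|\le r$.
- At most $M$ rows lie within Euclidean distance $r$ of each.
- Their graph distance exceeds $4T+2$.
- The row $x$ has a steep arm, and $x'$ has a level arm.

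On an infinite orbit of drift $\beta$, the two directions give $A_t/t\to\beta$ and $A_t/t\to-\beta$. By our supposition and countable additivity, we can therefore fix $\eta,r,M,T_0$ and $\kappa>0$ with the following property. The rows $x$ that, together with a row $x'$ on another infinite orbit, form a site *for every $T>T_0$* have intensity at least $2\kappa$.

Let $B=B_L$, let $N$ be its number of rows, and let $U_B$ be the multigraph formed by $\pi_B$ and $\pi'_B$. For fixed $T$, each of these sites involves finitely many vertices. Stationarity and dominated convergence give
$$
\mathbb E\,\#\{\text{sites of }U_B\}\ge(2\kappa-o(1))|B|.\tag{7}
$$

**Step 3: kinks are sparse.** Call a row a *kink* if it has a steep arm and a level arm that share no other vertex. We show that every $U$ on the points of $B$ has at most $4T_0N/T$ kinks.

Orient each component. Suppose that two kinks both have their steep arms pointing forward, and that the second lies $t$ rows after the first, with $T_0\le t\le T$. Add $A_t$ for the steep arm of the first to $A_t$ for the level arm of the second. The total is at least $2\eta t>4$. But the intermediate rows are traversed in opposite directions and cancel, leaving two terms of size at most $2$. This is impossible.

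The same argument applies to backward kinks. So any $T$ consecutive rows contain at most $2T_0$ kinks. A component containing a kink has more than $T$ rows, and the bound follows.

**Step 4: many sites are unlikely.** Fix $\omega$ and $f$, and let $U$ be formed by two independent samples from $\mu_B$. Its law is proportional to
$$
2^{c(U)}\prod_{(x,y)\in U}\rho\,q(y-x)\ \prod_va_B(v)^{2-\deg v},
$$
where $c(U)$ counts the components other than isolated vertices and doubled edges. Every row–column multigraph of maximum degree two is possible.

At a site, fix a steep arm of $x$ and a level arm of $x'$. Let $(x,y)$ be the edge at $x$ outside the steep arm, and let $(x',y')$ be the first edge of the level arm. To *switch* the site is to replace these edges by $(x,y')$ and $(x',y)$. This makes $x$ a kink, preserves all degrees, and decreases $c(U)$ by at most two. It thus multiplies the probability of $U$ by at least
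$$
\theta=\frac14\Big(\inf_{|z|\le2r}q(z)\Big/\sup q\Big)^2.
$$

Two sites *conflict* if a row of one is within graph distance $2T$ of a row of the other. Each row belongs to at most $2M$ sites, so a site conflicts with at most $12MT$ sites, itself included. Put $m=\lfloor\kappa|B|/(24MT)\rfloor$.

If $U$ has at least $\kappa|B|$ sites, then it has at least $(\kappa|B|/2)^m$ ordered $m$-tuples of sites without conflicts. Switch all the sites of such a tuple. No switch alters an arm of another site, so all $m$ first rows become kinks.

Given the resulting multigraph, we recover $U$ and the tuple by specifying, for each entry, the kink $x$, the row $x'$, and one edge at each of them. By Step 3, there are at most $(16MT_0N/T)^m$ possibilities. Double counting gives
$$
(\mu_B\otimes\mu_B)\big(\text{at least }\kappa|B|\text{ sites}\big)\le\Big(\frac{32MT_0N}{\kappa\theta T|B|}\Big)^m.
$$
None of $\kappa,\theta,M,T_0$ depends on $T$. Fix $T$ so large that the right-hand side is at most $e^{-m}$ whenever $N\le2\rho|B|$.

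**Step 5: the contradiction.** Condition on $\mathcal G_B\vee\mathcal G'_B$, which determines $\omega$ and $f$. The law of $(\pi_B,\pi'_B)$ is then
$$
\nu_B\otimes\nu'_B\ \le\ \frac{\mu_B\otimes\mu_B}{\mu_B(S_B)\,\mu_B(S'_B)}.
$$
By Proposition 1 and Markov's inequality, each factor in the denominator is at least $e^{-m/4}$, except with probability $O(L^{d-1}/m)=O(1/L)$. Hence the probability that $U_B$ has at least $\kappa|B|$ sites tends to zero.

The number of sites is at most $MN$, and $N/|B|$ is bounded in $L^2$. So the expected number of sites is at most $(\kappa+o(1))|B|$, which contradicts (7). ∎

### A.4 A single infinite orbit carries little information

*Proof of Proposition 4.* Let $\ell=(\log L)^{2\max(1,1/\gamma_1)}$. With probability tending to one, the following hold.

(a) Every edge of $\pi$ or $\pi'$ with an endpoint in $B_{2L}$ has length at most $\ell$.

(b) Every location in $B_L$ is within distance $\ell$ of a row outside $R$.

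Property (a) follows from Assumption 1 and a union bound. For (b), cover $B_L$ by cubes of diameter $\ell$. Each contains at least $c\ell^d$ rows except with probability $e^{-c\ell^d}$, for some $c>0$. Since $k=o(L^d)$, the chance that all of these rows belong to $R$ is also exponentially small in $\ell^d$.

Condition on $\mathcal H$ and $R$, and assume (b). Let $(\sigma,\sigma')$ be a pair of perfect matchings that satisfies (a) and has exactly one infinite orbit. We construct a pair $\Phi(\sigma,\sigma')$ in which the restrictions to $R$ are exchanged.

*Exchange.* Swap the values $\sigma(x)$ and $\sigma'(x)$ on every finite orbit that meets $R$. If the infinite orbit misses $R$, stop. Otherwise, let $u$ and $v$ be its first and last rows in $R$, and also swap the values on the finite segment from $u$ to $v$. This leaves the multigraph, and hence the total weight, unchanged.

Put $u^-=\tau^{-1}u$ and $v^+=\tau v$. Neither lies in $R$. The first map now sends both $u^-$ and $u$ to $\sigma'(u)$, and it misses $\sigma(v)$. The second sends both $v$ and $v^+$ to $\sigma(v)$, and it misses $\sigma'(u)$. There are no other defects.

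*Repair.* Apply (b) along the straight line from $u$ to $v$ and erase loops. This gives distinct rows $z_0=u^-,z_1,\dots,z_j$ outside $R$, with $j=O(L)$, consecutive distances $O(\ell)$, and $|z_j-v|\le\ell$. In the first map, give $z_s$ the current partner of $z_{s+1}$ for each $s<j$, and give $z_j$ the column $\sigma(v)$. The result is a perfect matching. Repair the second map in the same way, from $v^+$ toward $u$. The repairs do not affect $R$.

*Cost and multiplicity.* The repairs replace $O(L)$ edges by edges of length $O(\ell)$. By Assumption 1, they multiply the weight by at least $\exp(-O(L\ell^{\gamma_2}))$.

The original pair is determined by its image, the rows $u,v$, and the two chains. Indeed, these allow us to undo the repairs, and the restored multigraph identifies the rows that were swapped. We may assume that $B_{2L}$ has $O(L^d)$ rows. Then $\Phi$ is at most $\exp(O(L\log L))$-to-one.

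The map $\Phi$ is made of countably many finite replacements. By the replacement property, every event $A$ in its domain satisfies
$$
(\nu\otimes\nu')(A)\le\exp\big(L(\log L)^{O(1)}\big)\,(\nu\otimes\nu')(\Phi A).\tag{8}
$$

*Conclusion.* Let $\delta=\exp(-L^{9/8})$. Let $\mathcal B$ be the set of pairs $(\alpha,\alpha')$ of assignments of partners to $R$ for which
$$
\nu[\alpha']\,\nu'[\alpha]\le\delta\,\nu[\alpha]\,\nu'[\alpha'].
$$
Let $A$ be the part of the domain of $\Phi$ on which $(\sigma|_R,\sigma'|_R)\in\mathcal B$. Since $\Phi$ exchanges the restrictions,
$$
(\nu\otimes\nu')(\Phi A)\le\sum_{(\alpha,\alpha')\in\mathcal B}\nu[\alpha']\,\nu'[\alpha]\le\delta.
$$
By (8), the probability of $A$ tends to zero. Thus on $\mathcal U$, outside an event of vanishing probability,
$$
I_R+I'_R\le L^{9/8}+\log\frac{\nu[\pi'|_R]}{\mu[\pi'|_R]}+\log\frac{\nu'[\pi|_R]}{\mu[\pi|_R]}.
$$
Given $\omega$, $R$ and $\nu$, the matching $\pi'$ has law $\mu$. The first ratio therefore has mean at most one, and by symmetry so does the second. By Markov's inequality, each logarithm exceeds $L^{9/8}$ with probability at most $\delta$. ∎

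### A.5 Partial matchings

*Proof of Theorem 3.* Let $S_B$ now consist of the points of $B$ that have an observed partner outside $B$. Lemma 1 and (3) remain valid with $\nu_B$ defined as follows. It is the law on all matchings of $\omega_B\setminus S_B$ with weight $\rho q(y-x)$ per edge and $s$ per unmatched point. The replacement property then holds for every finite modification, with these weights. In particular, deleting an edge changes the measure by a positive factor.

Consider the multigraph formed by $\pi$ and $\pi'$. Almost surely no component is a one-ended infinite path. Otherwise, letting each row of such a path send unit mass to its first row would violate Lemma 3.

Suppose that $\nu\otimes\nu'$ gave positive mass to the existence of a two-ended infinite path. Then some fixed edge would, with positive mass, lie on such a path and belong to the first matching. Deleting it would give positive mass to one-ended paths. Hence all components are finite.

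Exchanging the two matchings on the component of $x$ preserves $\nu\otimes\nu'$, so $w_x=w'_x$. The same argument applies to any finite set of rows, so $\nu=\nu'$. These measures are conditionally i.i.d. given $\omega$, with mean $\mu$. Thus $\nu=\mu$, and $\varepsilon_L\to0$ by (3).

In the finite model, Poisson independence shows that the law of $\pi_B$ given $\mathcal G_B$ is its law given $(\omega_B,S_B)$. The joint law of $(\omega_B,S_B,\pi_B)$ converges in total variation, by the proof of Lemma 4 and independent thinning. These conditional laws therefore converge in mean total variation to $\nu_B$. The proofs of Corollaries 1 and 2 now apply with an additional $o(1)$ term, and with $z_i=\partial$ for a lone row. ∎

## B Auxiliary results

We collect the standard facts used above.

**Lemma 2 (Mecke and perturbation formulas; Last and Penrose, 2017).** *Let $\pi$ be a Poisson process with $\sigma$-finite diffuse intensity $\rho m$. For $\phi\ge0$,*
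$$
\mathbb E\sum_{e\in\pi}\phi(\pi,e)=\rho\int\mathbb E\,\phi(\pi\cup e,e)\,m(de),
$$
*and the analogous formula holds for tuples of distinct points. If $m$ is finite and $G$ is integrable at every intensity, then*
$$
\rho\,\frac{d}{d\rho}\mathbb E_\rho G=\mathbb E_\rho\sum_{e\in\pi}\big(G(\pi)-G(\pi\setminus e)\big).
$$

**Lemma 3 (Mass transport; see Heveling and Last, 2005).** *Consider a simple stationary point process of finite positive intensity, with jointly stationary decorations. For any translation covariant rule that sends nonnegative mass between its points, the Palm expectations of the mass sent and the mass received by the origin are equal. If $\tau$ is a covariant bijection of the points, recentering at $\tau(0)$ preserves the Palm law.*

**Lemma 4 (Local Poisson limit).** *In the model of Section 2.1, condition on $X_1=u\in(0,1)^d$ and rescale around $u$. The pairs touching $B_L$ converge in total variation to those under $\mathbb P^0$ with $\rho=\lambda(u)$. Given also $X_2=u'\ne u$ in $(0,1)^d$, the two rescaled configurations converge jointly to independent limits.*

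*Proof.* The density of one pair is $(1+o(1))\,n\sqrt{\lambda(x)\lambda(y)}\,q(n^{1/d}(y-x))$. By dominated convergence, the rescaled displacement of the first pair converges in total variation to $Z$. For the same reason, the rescaled intensity of the other $n-1$ pairs converges in $L^1$, on the pairs touching $B_L$, to $\lambda(u)q(y-x)$. These pairs are i.i.d., and each touches $B_L$ with probability $O(1/n)$. The Poisson approximation of the binomial law proves the first claim. For the second, apply the same argument to the union of the two windows. The intensity of pairs touching both tends to zero. ∎
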